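\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\DD}{\mathrm{D}}
\newcommand{\Lip}{\mathrm{Lip}_L}
\newcommand{\MM}{\mathtt{M}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\dall}{\delta_{\mathrm{all}}}

\title{Stackelberg Risk Preference Design Without Metric Regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Stackelberg risk preference design (STRIPE) problem of Liu and Zhu, a leader pays a Wasserstein cost to reshape the risk preferences of a population. Their main theorem bounds the leader's optimality compromise against $\epsilon$-optimal responses by $\sqrt{\epsilon/\iota}\,(\Lip+\gamma\MM)$, where $\MM$ comes from a metric regularity lemma on a space of signed measures. We prove the bound in a few lines, without that lemma or its five hypotheses. For the pairs of actions to which the original argument applies, the bound holds with every $\MM\geq0$. The resulting equilibrium guarantee holds with $\MM=0$. The original formula for the compromise ranges over a larger set of pairs. For that set we prove the bound with the best possible $\MM$, which depends on $\epsilon$. An example shows that, on this larger set, the bound with a constant independent of $\epsilon$ is false, and we identify the condition that restores it.

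\medskip
\noindent\textbf{Keywords} Risk Design $\cdot$ Stackelberg Game $\cdot$ Pessimistic Bilevel Optimization $\cdot$ Second-Order Growth
\end{abstract}

\section{Introduction}
\label{sec:intro}

How a population acts under uncertainty depends on how its members weigh bad outcomes. Coherent risk measures \cite{artzner} give a standard description of these attitudes, and a designer who can shift the attitudes can also shift the decisions. Liu and Zhu \cite{liuzhu} model this situation as a two-level game called STRIPE. A leader selects a distribution of risk preference types (RPTs), and a follower minimizes the risk averaged over that distribution.

The follower solves a stochastic program, so the leader must allow for responses that are only $\epsilon$-optimal. The number $\epsilon$ is her ambiguity tolerance, and the loss $\delta$ that it causes is her optimality compromise. The central result of \cite{liuzhu}, Theorem~2 there,\footnote{All statements and numbers quoted from \cite{liuzhu} refer to the arXiv version dated December 2022. We have not compared them with the journal text.} is the estimate
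\begin{equation}
\delta\leq\sqrt{\frac{\epsilon}{\iota}}\,\bigl(\Lip+\gamma\MM\bigr).
\label{eq:main}
\end{equation}
Here $\iota$ is the growth constant of the follower's loss, $\Lip$ is the Lipschitz constant of the leader's loss, and $\gamma$ weights the design cost. The constant $\MM$ controls how far a distribution must be moved to account for a changed response. Most of the original proof goes into producing $\MM$. It extends the game to signed measures with a Kantorovich--Rubinstein norm, differentiates the follower's value function, and invokes the theory of restrictive metric regularity \cite{mordukhovich}.

In this paper, we remove that part of the proof. Every response that enters the compromise is, by definition, $\epsilon$-optimal for the leader's optimal distribution. That distribution therefore accounts for the response already, and it does not have to be moved. What remains is one use of the growth condition and one triangle inequality.

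The short proof also settles the scope of \eqref{eq:main}. In \cite{liuzhu}, $\delta$ is written as a supremum over \emph{all} distributions compatible with a response, whereas metric regularity controls only \emph{some} such distribution. We bound both the restricted and the unrestricted supremum, and both bounds are attained. For the unrestricted one, $\MM$ must in general grow like $\epsilon^{-1/2}$. We do not prove the version that combines the unrestricted supremum with a constant independent of $\epsilon$, because it is false.

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:problem} sets up the game. Section~\ref{sec:analysis} begins with the theorem and its complete proof, and then shows that the theorem cannot be strengthened without a further hypothesis. Section~\ref{sec:conclusion} contains closing remarks.

\section{Related Works}
\label{sec:related}

Pessimistic Stackelberg problems with $\epsilon$-optimal followers were studied by Loridan and Morgan \cite{loridan}, who proved existence and approximation results. Besan\c{c}on, Anjos and Brotcorne \cite{besancon} protect the leader's constraints against near-optimal responses. Gan, Han, Wu and Xu \cite{gan} analyze how the leader's value in a finite game depends on the tolerance.

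Combining second-order growth with a Lipschitz upper-level loss to obtain a $\sqrt{\epsilon}$ rate is standard, and we claim no novelty for this step. It appears in the last lines of the proof in \cite{liuzhu}, which is the only earlier proof of \eqref{eq:main} known to us. Two other uses are close to ours. Shen, Xiao and Chen \cite[Lemma~1]{shen} compare the exact and relaxed \emph{optimistic} values, assuming growth uniformly over the leader's actions. Yu \cite[Corollary~3.5]{yu} fixes the leader's action and bounds the spread of her loss over the $\epsilon$-optimal responses. In our notation, that bound is $\Lip\bigl(\operatorname{diam}X^*(\mu)+2\sqrt{\epsilon/\iota}\bigr)$, which does not tend to zero when the best response is not unique. We observe that the same elementary step, applied at a single distribution, suffices for \eqref{eq:main}.

The obstruction in our example is a failure of identifiability, which is familiar in inverse optimization \cite{aswani}. To quantify it we borrow the discrepancy between two objective functions used by Agarwal, Bartlett, Ravikumar and Wainwright \cite{agarwal}. None of the results cited in this section is needed in our proofs.

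\section{Problem Formulation}
\label{sec:problem}

This section recalls the model of \cite{liuzhu} and specifies the quantities to be bounded.

\subsection{Risk Preference Types}

Let $X\subset\mathbb{R}^n$ be the set of decisions, and let $f(x,\xi)$ be the loss of decision $x$ under the random outcome $\xi$. Each type $\theta\in\Theta\subset\mathbb{R}$ evaluates losses by a risk measure $\rho_\theta$. Let $\QQ$ be the set of probability measures on $\Theta$ with finite first moment, equipped with the order-$1$ Wasserstein distance $W_1$. Given $\mu\in\QQ$, the follower minimizes
\[
U_\mu(x):=\mathbb{E}_{\theta\sim\mu}\bigl[\rho_\theta[f(x,\xi)]\bigr]
\]
over $X$. As in \cite{liuzhu}, the game is taken to be well posed: $U_\mu$ is finite and attains its minimum $U^*_\mu$. For $\epsilon\geq0$, put
\[
X^\epsilon(\mu):=\{x\in X: U_\mu(x)\leq U^*_\mu+\epsilon\},
\qquad X^*(\mu):=X^0(\mu).
\]

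\subsection{Stackelberg Risk Preference Design Problem}

The leader's loss is
\[
J(\mu,x):=L(x)+\gamma W_1(\mu,\mu^0),
\]
where $L$ is Lipschitz on $X$ with constant $\Lip$, $\gamma>0$, and $\mu^0\in\QQ$ is the initial RPT distribution. Her worst-case loss and her value at tolerance $\epsilon$ are
\[
\Phi_\epsilon(\mu):=\sup_{x\in X^\epsilon(\mu)}J(\mu,x),
\qquad V_\epsilon:=\inf_{\mu\in\QQ}\Phi_\epsilon(\mu).
\]
Throughout, $\mu^*$ is an optimal design for the exact game, so that $\Phi_0(\mu^*)=V_0\in\mathbb{R}$. Write $\DD(x,A)$ for the distance from $x$ to a set $A$. The \emph{second-order growth condition} asks for $\iota>0$ such that
\begin{equation}
U_{\mu^*}(x)\geq U^*_{\mu^*}+\iota\,\DD(x,X^*(\mu^*))^2,\qquad\forall x\in X.
\label{eq:growth}
\end{equation}
We impose it only at $\mu^*$, which is where the proof in \cite{liuzhu} uses it.

Theorem~2 of \cite{liuzhu} has five further hypotheses, labeled (M1)--(M5). They require $X$ to be compact and convex, $f(\cdot,\xi)$ to be locally Lipschitz, $f(x,\cdot)$ to be bounded, $f(\cdot,\xi)$ to be convex, and each $\rho_\theta$ to be monotone and convex. We do not assume them.

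\subsection{Solution Concepts}

\begin{definition}[Approximate equilibrium \cite{liuzhu}]
\label{def:equilibrium}
A pair $(\hat\mu,\hat x)$ is an $\epsilon$-robust $\delta$-approximate Stackelberg equilibrium if $\hat x\in X^\epsilon(\hat\mu)$ and $\Phi_\epsilon(\hat\mu)\leq V_\epsilon+\delta$.
\end{definition}

Liu and Zhu measure the excess loss of a pair $(\hat\mu,\hat x)$ by
\[
c(\hat\mu,\hat x):=\inf_{x^*\in X^*(\mu^*)}\bigl[J(\hat\mu,\hat x)-J(\mu^*,x^*)\bigr]=J(\hat\mu,\hat x)-V_0 .
\]

\begin{definition}[Optimality compromise]
\label{def:compromise}
A pair $(\hat\mu,\hat x)$ is \emph{admissible} if $\hat x\in X^\epsilon(\mu^*)\cap X^\epsilon(\hat\mu)$. For $\MM\geq0$, an admissible pair is \emph{$\MM$-calibrated} if
\begin{equation}
W_1(\hat\mu,\mu^*)\leq\MM\,\DD(\hat x,X^*(\mu^*)).
\label{eq:calibrated}
\end{equation}
We denote by $\delta_{\MM}$ the supremum of $c$ over the $\MM$-calibrated pairs, and by $\dall$ its supremum over all admissible pairs.
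\end{definition}

Both quantities come from the proof of \cite[Theorem~2]{liuzhu}. The formula given there for $\delta$ is that of $\dall$. The proof then inserts $W_1(\hat\mu,\mu^*)\leq\MM\|\hat x-x^*\|$ and minimizes over $x^*$, which amounts to \eqref{eq:calibrated}. The inserted inequality is taken from \cite[Lemma~2 and Corollary~1]{liuzhu}, whose conclusion is the following property.
\begin{quote}
(R) If $x_1\in X^\epsilon(\mu_1)$ and $x_2$ is a response close to $x_1$, then some $\mu_2$ satisfies $x_2\in X^\epsilon(\mu_2)$ and $W_1(\mu_1,\mu_2)\leq\MM\|x_1-x_2\|$.
\end{quote}
Since (R) is an existence statement, the quantity that this argument bounds is $\delta_{\MM}$. The role of (R) is to supply a calibrated distribution for each response.

\section{Game Analysis}
\label{sec:analysis}

The first subsection proves the bound. The other two concern its sharpness and play no part in the proof.

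\subsection{From Ambiguity Tolerance to Optimality Compromise}

The following theorem establishes \eqref{eq:main} for both quantities in Definition~\ref{def:compromise} and for the parameter $\delta$ in Definition~\ref{def:equilibrium}. Let $R:=\sup_{\mu\in\QQ}W_1(\mu,\mu^*)$, and note that $R\leq\operatorname{diam}\Theta$.

\begin{theorem}
\label{thm:main}
Suppose that \eqref{eq:growth} holds. Let $\epsilon>0$ and $r:=\sqrt{\epsilon/\iota}$.
\begin{enumerate}
\item[(i)] For every $\MM\geq0$, each response $\hat x\in X^\epsilon(\mu^*)$ belongs to an $\MM$-calibrated pair, and
\[
\delta_{\MM}\leq r\,(\Lip+\gamma\MM).
\]
\item[(ii)] For every $\MM\geq R/r$, we have $\dall\leq r\,(\Lip+\gamma\MM)$.
\item[(iii)] We have $V_0\leq V_\epsilon\leq\Phi_\epsilon(\mu^*)\leq V_0+r\,\Lip$. Hence, for every $\hat x\in X^\epsilon(\mu^*)$, the pair $(\mu^*,\hat x)$ is an $\epsilon$-robust $\delta$-approximate Stackelberg equilibrium with $\delta=r\,\Lip$.
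\end{enumerate}
\end{theorem}

\begin{proof}
Let $\hat x\in X^\epsilon(\mu^*)$ and $\hat\mu\in\QQ$. By \eqref{eq:growth}, $\DD(\hat x,X^*(\mu^*))\leq r$. For every $x^*\in X^*(\mu^*)$, the Lipschitz property of $L$ and the triangle inequality for $W_1$ give
\[
J(\hat\mu,\hat x)-J(\mu^*,x^*)\leq\Lip\|\hat x-x^*\|+\gamma W_1(\hat\mu,\mu^*).
\]
Taking the infimum over $x^*$, we obtain
\begin{equation}
c(\hat\mu,\hat x)\leq r\,\Lip+\gamma W_1(\hat\mu,\mu^*).
\label{eq:key}
\end{equation}
The pairs considered in (i) and in (ii) satisfy $W_1(\hat\mu,\mu^*)\leq\MM r$, so both bounds follow.

Now take $\hat\mu=\mu^*$. The pair $(\mu^*,\hat x)$ is admissible and the left side of \eqref{eq:calibrated} is zero, which completes (i). The supremum of \eqref{eq:key} over $\hat x$ gives $\Phi_\epsilon(\mu^*)\leq V_0+r\,\Lip$. Finally, $V_0\leq V_\epsilon$ because $X^*(\mu)\subset X^\epsilon(\mu)$ for all $\mu$, and $V_\epsilon\leq\Phi_\epsilon(\mu^*)$ by definition. This proves (iii).
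\end{proof}

\begin{remark}
\label{rem:comparison}
Part (i) holds for every $\MM$, so it holds for whichever constant (R) provides. It also needs no smallness assumption on $\epsilon$, although (R) is only local.

Part (ii) gives the statement of \cite{liuzhu} read literally: $\epsilon$ is fixed, the supremum is unrestricted, and $\MM$ is some finite constant, which can be enlarged without affecting (R). The number $R$ is finite when $\Theta$ is bounded, as it is for the type spaces in the examples of \cite{liuzhu}. Some such condition is necessary. If $\Theta=\mathbb{R}$ and all types share one risk measure, then every $\hat\mu$ occurs in an admissible pair with a fixed $\hat x\in X^*(\mu^*)$, and $\dall=\infty$.

Part (iii) is the conclusion that Liu and Zhu draw from their theorem, namely that robustness costs the leader $O(\sqrt\epsilon)$. Our constant does not involve $\gamma$ or $\MM$.
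\end{remark}

\subsection{An Example Attaining the Bounds}

We now give one game in which the bounds on $\delta_{\MM}$, $\dall$ and $V_\epsilon$ are all equalities. Write $e_\theta$ for the unit mass at $\theta$ and $m(\mu)$ for the mean of $\mu$.

\begin{example}
\label{eg:sharp}
Let $\Theta=[0,1]$ and $X=[-1,1]$, and let $\xi=\pm1$ with equal probabilities. Set
\[
\rho_\theta[Z]=(1-\theta)\,\mathbb{E}[Z]+\theta\max Z,
\qquad f(x,\xi)=x^2+\xi(1-x).
\]
Each $\rho_\theta$ is coherent, and (M1)--(M5) hold. Since $\rho_\theta[f(x,\xi)]=x^2+\theta(1-x)$, we have
\begin{equation}
U_\mu(x)=\Bigl(x-\frac m2\Bigr)^2+m-\frac{m^2}{4},\qquad m=m(\mu).
\label{eq:example}
\end{equation}
Thus $X^*(\mu)=\{m/2\}$, and the growth condition holds at every $\mu$ with $\iota=1$. Let $0<\epsilon\leq1/4$. Then $r=\sqrt\epsilon$ and $X^\epsilon(\mu)=[m/2-r,\,m/2+r]$.

Take $L(x)=\Lip\,|x-1/4|$ and $\mu^0=e_{1/2}$. Then $\mu^*=\mu^0$ and $V_0=0$. Moreover,
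\[
\Phi_\epsilon(\mu)=\Lip\bigl(|m/2-1/4|+r\bigr)+\gamma W_1(\mu,\mu^0),
\]
so $V_\epsilon=r\,\Lip$. We also have $R=1/2$.

For $s\in[0,1/2]$, let $\nu_s=\frac12(e_{1/2-s}+e_{1/2+s})$, and let $\hat x=1/4+r$. The measures $\nu_s$ and $\mu^*$ have the same mean, so $(\nu_s,\hat x)$ is admissible. Furthermore,
\[
W_1(\nu_s,\mu^*)=s,\qquad \DD(\hat x,X^*(\mu^*))=r,\qquad c(\nu_s,\hat x)=r\,\Lip+\gamma s .
\]
If $\MM r\leq1/2$, the choice $s=\MM r$ gives equality in Theorem~\ref{thm:main}(i). The choice $s=1/2$ gives equality in Theorem~\ref{thm:main}(ii) with $\MM=R/r$, that is,
\begin{equation}
\dall=\Lip\sqrt\epsilon+\frac\gamma2 .
\label{eq:counter}
\end{equation}
\end{example}

By \eqref{eq:counter}, $\dall$ need not tend to zero with $\epsilon$. Hence \eqref{eq:main} is false for $\dall$ if $\MM$ is required to be independent of $\epsilon$.

\begin{remark}
The failure is not caused by a lack of regularity. In Example~\ref{eg:sharp}, property (R) holds globally with $\MM=2$. To see this, let $x_1\in X^\epsilon(\mu_1)$ and $x_2\in X^\epsilon(\nu)$ for some $\nu\in\QQ$. The interval $I=[2x_2-2r,\,2x_2+2r]$ contains both $m(\nu)$ and $m(\mu_1)+2(x_2-x_1)$. So the point $m_2$ of $I$ nearest to $m(\mu_1)$ lies in $[0,1]$ and is within $2|x_1-x_2|$ of $m(\mu_1)$. Mixing $\mu_1$ with $e_0$ or $e_1$ produces a measure $\mu_2$ with mean $m_2$, and then $x_2\in X^\epsilon(\mu_2)$. All mass moves in one direction, so $W_1(\mu_1,\mu_2)=|m_2-m(\mu_1)|\leq2|x_1-x_2|$.

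The failure does not depend on $\mu^*=\mu^0$ either. Take instead $\mu^0=e_{1/4}$ and $\Lip\geq2\gamma$. Then $\Phi_0(\mu)\geq\gamma(|m-1/2|+|m-1/4|)\geq\gamma/4$, with equality at $\mu^*=e_{1/2}$. The admissible pair $(\nu_{1/2},1/4)$ shows that $\dall\geq\gamma/4$ for every $\epsilon>0$.
\end{remark}

\subsection{A Constant Independent of the Ambiguity Tolerance}

In Example~\ref{eg:sharp}, an expensive design induces the same follower's problem as $\mu^*$. To exclude this, we compare the additional design cost of $\mu$ with its effect on the follower. Define
\[
\Delta(\mu):=W_1(\mu,\mu^0)-W_1(\mu^*,\mu^0),
\qquad
h(\mu):=U^*_{(\mu+\mu^*)/2}-\tfrac12\bigl(U^*_\mu+U^*_{\mu^*}\bigr).
\]
Since $U_\mu$ is linear in $\mu$,
\begin{equation}
2h(\mu)=\min_{x\in X}\Bigl[\bigl(U_\mu(x)-U^*_\mu\bigr)+\bigl(U_{\mu^*}(x)-U^*_{\mu^*}\bigr)\Bigr]\geq0 .
\label{eq:h}
\end{equation}
The minimum in \eqref{eq:h} is the discrepancy of \cite{agarwal} between $U_\mu$ and $U_{\mu^*}$.

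\begin{proposition}
\label{prop:uniform}
Suppose that \eqref{eq:growth} holds. For $\kappa\geq0$, consider the condition
\begin{equation}
\Delta(\mu)\leq\kappa\sqrt{h(\mu)},\qquad\forall\mu\in\QQ.
\label{eq:ident}
\end{equation}
\begin{enumerate}
\item[(i)] If \eqref{eq:ident} holds, then $\dall$ satisfies \eqref{eq:main} for all $\epsilon>0$ with $\MM=\kappa\sqrt\iota$.
\item[(ii)] Conversely, let $L$ be constant on $X^*(\mu^*)$, as it is when the best response is unique. If $\dall$ satisfies \eqref{eq:main} for all $\epsilon>0$ with a single $\MM\geq0$, then \eqref{eq:ident} holds with $\kappa=\sqrt{2/\iota}\,(\MM+2\,\Lip/\gamma)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Both parts use the identity $c(\mu,\hat x)=c(\mu^*,\hat x)+\gamma\Delta(\mu)$. As before, $r=\sqrt{\epsilon/\iota}$.

(i) If $(\mu,\hat x)$ is admissible, then \eqref{eq:h} gives $h(\mu)\leq\epsilon$, so $\Delta(\mu)\leq\kappa\sqrt\epsilon=\MM r$. By \eqref{eq:key}, $c(\mu^*,\hat x)\leq r\,\Lip$. The identity now yields \eqref{eq:main}.

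(ii) Fix $\mu\in\QQ$ and $\epsilon>2h(\mu)$, and let $\hat x$ attain the minimum in \eqref{eq:h}. Both summands there are nonnegative, so $(\mu,\hat x)$ is admissible. Since $L$ is constant on $X^*(\mu^*)$,
\[
c(\mu^*,\hat x)\geq-\Lip\,\DD(\hat x,X^*(\mu^*))\geq-r\,\Lip .
\]
Therefore $\gamma\Delta(\mu)\leq\dall+r\,\Lip\leq r\,(2\,\Lip+\gamma\MM)$. Letting $\epsilon$ decrease to $2h(\mu)$ gives \eqref{eq:ident}.
\end{proof}

In Example~\ref{eg:sharp}, formula \eqref{eq:example} gives $h(\mu)=(m(\mu)-1/2)^2/16$. This vanishes at $\nu_s$ while $\Delta(\nu_s)=s$, so \eqref{eq:ident} fails. If we keep only the two types $\Theta=\{0,1\}$ and let $\mu^0$ be uniform, then $\mu^*=\mu^0$ and $\Delta(\mu)=|m(\mu)-1/2|$. In that game \eqref{eq:ident} holds with $\kappa=4$.

\section{Concluding Remarks}
\label{sec:conclusion}

We have derived the optimality compromise bound of Liu and Zhu from second-order growth at the optimal design and the Lipschitz continuity of the leader's loss. No regularity of the follower's solution map is needed. A leader who keeps her exact design loses at most $\Lip\sqrt{\epsilon/\iota}$ against $\epsilon$-optimal responses. The term $\gamma\MM$ arises only if she is also charged for moving to another distribution compatible with the same response. When all such distributions are counted, a $\sqrt\epsilon$ rate requires a further hypothesis, and Proposition~\ref{prop:uniform} supplies one that is also necessary when the best response is unique.

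\end{document}
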